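# Approximating Subgroup Planning within 11/6 in Cubic Time and 7/4 + ε in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the subgroup planning problem (SGPP), the $n$ vertices of a complete graph are partitioned into groups, and we seek a minimum weight tour that traverses each group in one piece. The weights form a *partial metric*: the triangle inequality is required only within a group and for edges joining different groups. The fully metric case is the Clustered TSP (CTSP). This paper gives three deterministic algorithms for SGPP. First, we obtain the ratio $11/6$ in $\mathcal O(n^3)$ time. This improves the ratio $13/6$ at the same running time (AAAI 2025), and is also below the ratio $1.9$ for CTSP (IPL 2017). Second, we obtain the ratio $7/4$ in FPT time parameterized by the maximum group size. This improves the ratio $2.072$ (AAAI 2025) and needs no triangle inequality within the groups. Third, for every fixed $\varepsilon>0$, we obtain the ratio $7/4+\varepsilon$ for SGPP in polynomial time.

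## Introduction

Many routing tasks extend the traveling salesman problem (TSP) by asking that related locations be served together. The Clustered TSP (Chisman 1975) models this requirement. The locations are divided into groups, and a group must be finished once it has been started.

Moving between two locations of the same group may involve work, such as polishing a surface, and may therefore cost more than a detour through another group. To capture this, Sumita et al. (2017) introduced the subgroup planning problem. Here the inequality $w(a,c)\le w(a,b)+w(b,c)$ is guaranteed only if all three vertices share a group, or if $a$ and $c$ lie in different groups.

This relaxation limits the use of shortcuts, even between groups. For example, take the groups $\{a,a'\}$ and $\{b,b'\}$. Give weight $0$ to the edges of the path $ab'a'b$ and weight $1$ to the other three edges. This is a partial metric, but the edge $ab$ is heavier than that path. Hence a guarantee for CTSP does not automatically hold for SGPP.

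### Related Works

Metric TSP has a $3/2$-approximation algorithm running in $\mathcal O(n^3)$ time (Christofides 1976; Serdyukov 1978), and a slightly smaller ratio is possible in polynomial time (Karlin, Klein, and Oveis Gharan 2021). For Path TSP, Hoogeveen (1991) obtained $5/3$ in cubic time. Traub, Vygen, and Zenklusen (2022) reduced Path TSP to TSP with an arbitrarily small loss.

For CTSP, the ratio $3.5$ of Arkin, Hassin, and Klein (1997) was lowered to $2.75$ (Guttmann-Beck et al. 2000), then to $13/6$ (Bao and Liu 2012), and then to $1.9$ (Bao et al. 2017). The last is the smallest published ratio that we know. Kawasaki and Takazawa (2020) also treat variants in which the ends of the groups are prescribed.

For SGPP, Sumita et al. (2017) proved the ratio $3$ in polynomial time and the ratio $2.5$ in FPT time with respect to the maximum group size $t$. Zhao et al. (2025) improved these ratios to $13/6$ and $2.072$. They run several algorithms, each of which either fixes the two ends of every group in advance or contracts every group, and keep the best tour.

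### Our Contributions

We prove the following results, which also apply to CTSP.

- SGPP has an $11/6$-approximation algorithm running in $\mathcal O(n^3)$ time (Theorem 11). It uses only spanning trees and matchings.
- SGPP has a $7/4$-approximation algorithm running in $\mathcal O(2^t t^2n+n^3)$ time, even if the triangle inequality within the groups is dropped (Theorem 14).
- For every fixed $\varepsilon>0$, SGPP has a polynomial-time $(7/4+\varepsilon)$-approximation algorithm (Theorem 17). The degree of the polynomial depends on $\varepsilon$.

| | Problems | Poly. time | FPT w.r.t. $t$ |
|---|---|---|---|
| Bao et al. (2017) | CTSP | $1.9$ | – |
| Zhao et al. (2025) | Both | $13/6$ in time $\mathcal O(n^3)$ | $2.072$ |
| This paper | Both | $\mathbf{11/6}$ in time $\mathcal O(n^3)$, and $\mathbf{7/4+\varepsilon}$ for fixed $\varepsilon$ | $\mathbf{7/4}$ |

*Table 1: Published ratios and the ratios proved here.*

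All three algorithms follow the tree-plus-matching pattern of Christofides and Serdyukov, but choose the ends of each group only after both have been computed. The tree uses vertex penalties, which are related to the augmented weights of Bao and Liu (2012) and Zhao et al. (2025). The matching is charged for the cost it causes inside the groups.

The hardest case is a group that meets exactly two tree edges. We allow the tree to bypass such a group, which is then served between two matching edges. This can break connectivity, but we show that paying half of the repair cost at each such group suffices.

## Notations

Let $G=(V,E,w)$ be a complete graph on $n$ vertices with symmetric non-negative weights and $w(v,v)=0$. The set $V$ is partitioned into non-empty groups $S_1,\dots,S_m$ of size at most $t$. We call $w$ a *partial metric* if $w(a,c)\le w(a,b)+w(b,c)$ holds in the following two cases.

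- **(T1)** The vertices $a,b,c$ lie in one group.
- **(T2)** The vertices $a,c$ lie in different groups.

An edge is *outer* if it joins two groups. Contracting each group and keeping all outer edges gives the multigraph $G/\mathcal S$. For $a,b$ in the same group $S$, let $d(a,b)$ be their shortest-path distance in $G[S]$. Under (T1) we have $d(a,b)=w(a,b)$.

If $m=1$, Christofides' algorithm proves Theorems 11 and 17, and the exact algorithm of Bellman (1962) and Held and Karp (1962) proves Theorem 14. We therefore assume $m\ge2$.

Fix an optimal solution $B^*$. It consists of a Hamiltonian path $P_i^*$ from $s_i$ to $t_i$ in each $G[S_i]$, and a multiset $E^*$ of outer edges forming a Hamiltonian cycle of $G/\mathcal S$. When we discuss a single group, we drop its index and write $S$, $s^*$, $t^*$ and $c=w(P^*)$.

### Problem Definitions

**Definition 1 (SGPP).** *The input is a graph $G$ as above with a partial metric $w$. The task is to find a minimum weight Hamiltonian cycle on which the vertices of each group are consecutive.*

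**Definition 2 (Sweep).** *A sweep of a group $S$ from $a$ to $b$ is a walk in $G[S]$ from $a$ to $b$ that contains a Hamiltonian path of $G[S]$ as a contiguous part. We allow $a=b$.*

Under (T1), any walk in $G[S]$ from $a$ to $b$ that visits all of $S$ yields a sweep of no greater weight: keep the first occurrence of each vertex, and then go to $b$.

The next lemma describes the shortcuts between groups that we will use.

**Lemma 3.** *Assume (T2). Consider a walk from $u\in S_i$ to $v\in S_j$ with $i\ne j$. If it has exactly one outer edge, or if it meets a third group, then its weight is at least $w(u,v)$.*

*Proof.* Call an interior position of the walk *removable* if its two neighbors lie in different groups. By (T2), skipping it does not increase the weight. We use induction on the number of edges. The claim is immediate for at most two edges, so assume there are at least three.

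If there is exactly one outer edge, one of its ends is interior and removable. After skipping it, there is still exactly one outer edge.

If exactly one position lies outside $S_i\cup S_j$, it has an interior neighbor, and that neighbor is removable. If two or more positions lie outside $S_i\cup S_j$, some position is removable, since otherwise the walk would alternate between two groups. In both cases the shorter walk still meets a third group. □

## A Common Framework

This section uses only (T2). Each of our algorithms supplies the following data for every group.

**Definition 4 (Scheme).** *A scheme for a group $S$ consists of symmetric functions $p\le q$ on $S\times S$, numbers $W,\rho\ge0$, and penalties $\pi:S\to\mathbb R_{\ge0}$ with the following properties, in which vertices may repeat.*

- **(S1)** *For all $a,b\in S$, we can construct a sweep from $a$ to $b$ of weight at most $p(a,b)$.*
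- **(S2)** *Among any three vertices of $S$, two have $d$-distance at most $\rho$.*
- **(S3)** *For any four vertices of $S$, at least two of their three pairings are cheap. A pairing $\{a,b\},\{x,y\}$ is* cheap *if*
$$\min\{p(a,b)+d(x,y),\ d(a,b)+p(x,y)\}\le W.$$

Applying (S3) to $a,a,b,b$ gives
$$p(a,b)+d(a,b)\le W. \tag{1}$$

### The Algorithm

Let $H$ be a spanning tree of $G/\mathcal S$. Let $A_i$ be the multiset of ends of its edges in $S_i$, and let $k_i=|A_i|$. Some groups with $k_i=2$ will be declared *flexible*.

A multiset $Z$ of vertices of $S_i$ is *admissible* if $|Z|=1$ for odd $k_i$, and $|Z|\in\{0,2\}$ for even $k_i$. A *completion* is a multiset $N$ of outer edges whose ends in each $S_i$ form an admissible multiset $Z_i$. In $G/\mathcal S$, a completion consists of disjoint paths and cycles, and the paths end at the groups with odd $k_i$.

The *charge* of a group for an admissible $Z$ is
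$$
h(Z)=\begin{cases}
p(a,x) & \text{if } A=\{a\},\ Z=\{x\},\\
p(a,b) & \text{if } A=\{a,b\},\ Z=\emptyset,\\
\frac12\big(d(a,b)+q(x,y)+W\big) & \text{if } A=\{a,b\},\ Z=\{x,y\},\text{ and } S \text{ is flexible},\\
W+\frac12(k+|Z|-4)\rho & \text{otherwise.}
\end{cases}
$$
In the last case, $k+|Z|$ is even and at least four.

> **Algorithm 1: The framework**
>
> **Input:** An instance with a scheme for each group.
> **Output:** A feasible tour $B$.
>
> 1. Find a minimum spanning tree $H$ of $G/\mathcal S$, where an outer edge $uv$ has weight $w(u,v)+\pi(u)+\pi(v)$.
> 2. Decide which groups with $k_i=2$ are flexible. ▷ Each algorithm has its own rule.
> 3. Find a completion $N$ minimizing $w(N)+\sum_i h_i(Z_i)$. ▷ See Lemma 7.
> 4. Convert $H$ and $N$ into a tour $B$ by Lemma 5.

### The Analysis

The following proof uses the standard splitting of nodes in Eulerian graphs (see Fleischner 1990).

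**Lemma 5.** *For every completion $N$, there is a feasible tour of weight at most $w(H)+w(N)+\sum_i h_i(Z_i)$. It can be constructed in $\mathcal O(n^3)$ time, plus a constant number of evaluations of $p$ and $q$ and one use of (S1) per group.*

*Proof.* We transform the connected Eulerian multigraph $H+N$ on the groups in four stages.

*Stage 1: choosing groups to bypass.* For a flexible group with $A=\{a,b\}$ and $Z=\{x,y\}$, define its gain as $\gamma=W-d(a,b)-q(x,y)$. Its charge is $W-\gamma/2$. Call it a *candidate* if $\gamma\ge0$.

We *bypass* all candidates, except that on each cycle of $N$ consisting only of candidates we leave out one with the smallest gain. A cycle contains at least two groups, so the bypassed groups hold at least half of the total gain of the candidates.

Give each bypassed group the allowance $W-\gamma$, and give every other flexible group with $Z\ne\emptyset$ the allowance $W$. Give each remaining group its charge. The total allowance is then at most the total charge.

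*Stage 2: deleting and bypassing.* Delete every cycle of $N$ that has two edges and no bypassed group. A group on such a cycle now has degree $k$, and its allowance is $W+(k-2)\rho/2$. Using (1), we see that every group that is not bypassed satisfies the following.

- If its degree is two, with ends $a,b$, its allowance is at least $p(a,b)$.
- If its degree is $2j\ge4$, its allowance is at least $W+(j-2)\rho$.

Split each bypassed group into a *pass node* carrying its two edges of $H$ and a *sweep node* carrying its two edges of $N$. In general, a pass node with ends $x,y$ costs $d(x,y)$, and a sweep node with these ends costs $p(x,y)$. Since $p\le q$, the allowance of a bypassed group pays for its two nodes.

The multigraph stays connected. Indeed, $H$ connects all nodes other than the sweep nodes, and each sweep node is joined along $N$ to a group that is not bypassed.

*Stage 3: splitting the other groups.* Let $v$ be a node of degree at least four. All degrees are even, so each component obtained by removing $v$ receives an even number of edges from $v$. Moving two edges from $v$ to a new node therefore preserves connectivity, unless they are all the edges from $v$ to one component. Call such a pair *forbidden*. Forbidden pairs are disjoint.

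If $v$ has degree at least six, we can choose three of its edges containing no forbidden pair. By (S2), two of them form a pass node of cost at most $\rho$, which we split off.

If $v$ has degree four, at most one pairing contains a forbidden pair. By (S3), another pairing is cheap. It splits $v$ into a pass node and a sweep node of total cost at most $W$.

A group that had degree two after Stage 2 becomes a sweep node. Thus the allowances pay for all nodes. In the end the multigraph is one cycle, with exactly one sweep node per group.

*Stage 4: taking shortcuts.* Replace the pass nodes by shortest paths within their groups, and replace the sweep nodes by sweeps. The resulting closed walk satisfies the claimed weight bound. Mark one Hamiltonian path in each sweep. The rest of the walk consists of $m\ge2$ *links*, each joining the marked paths of two different groups.

Suppose that a link from $S_i$ to $S_j$ meets no third group. Then it has an odd number of outer edges. At most one edge of $H$ and two edges of $N$ join these groups, so this number is one or three.

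If it were three, the two edges of $N$ would form a cycle that was not deleted, and so one of the two groups would be bypassed. One of these edges would then immediately precede the sweep of that group, and the other would immediately follow it. They would lie on different links, a contradiction.

Hence Lemma 3 applies to every link. Replacing each link by one edge gives the required tour. There are $\mathcal O(m)$ splittings, each requiring one computation of components, so the time bound holds. □

For a group $S$, let
$$
\bar h=\begin{cases}
\frac12\big(h(\{s^*\})+h(\{t^*\})\big) & \text{if } k \text{ is odd},\\[2pt]
\frac12\big(h(\emptyset)+h(\{s^*,t^*\})\big) & \text{if } k \text{ is even},
\end{cases}
$$
and define its *load* as
$$\Lambda=\bar h+\pi(s^*)+\pi(t^*)-\sum_{a\in A}\pi(a).$$
For both parities of $k$, we have
$$\bar h=W+\tfrac12(k-3)\rho\qquad\text{if } k\ge3. \tag{2}$$

**Lemma 6.** *Algorithm 1 returns a tour with $w(B)\le\frac32w(E^*)+\sum_i\Lambda_i$. In particular, if $r\ge3/2$ and $\Lambda\le rc$ for every group, then $w(B)\le r\cdot w(B^*)$.*

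*Proof.* Since $E^*$ contains a spanning tree of $G/\mathcal S$, Step 1 gives
$$w(H)+\sum_i\sum_{a\in A_i}\pi(a)\le w(E^*)+\sum_i\big(\pi(s_i)+\pi(t_i)\big).$$

The number of groups with odd $k_i$ is even and positive. These groups cut the cycle $E^*$ into paths, which we assign alternately to two completions. A group with odd $k_i$ has the end $s_i$ in one completion and the end $t_i$ in the other. A group with even $k_i$ has both ends in one completion and none in the other. By the minimality of $N$,
$$w(N)+\sum_i h_i(Z_i)\le\tfrac12w(E^*)+\sum_i\bar h_i.$$
Add the two inequalities and apply Lemma 5. □

### Finding the Completion

A *gadget* for $S$ is a graph on $\mathcal O(|S|)$ nodes with real edge weights, together with a cost $\alpha(z,x)\in\mathbb R\cup\{\infty\}$ for each node $z$ and each $x\in S$. Its *value* at a multiset $Z$ is the minimum cost of assigning distinct nodes to the elements of $Z$ and perfectly matching the remaining nodes.

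The gadget *represents* $h$ if its value differs from $h(Z)$ by the same constant for all admissible $Z$. For even $k$, we also require its value to be infinite on all other $Z$.

Two *basic gadgets* cover most cases.

- For odd $k$, take one node $z$ with $\alpha(z,x)=h(\{x\})$.
- For even $k$, suppose that $h(\{x,y\})=\min\{\alpha_1(x)+\alpha_2(y),\ \alpha_1(y)+\alpha_2(x)\}$ for some functions $\alpha_1,\alpha_2$. Take two nodes with these cost functions and join them by an edge of weight $h(\emptyset)$. This applies whenever the group is not flexible, because $h(\{x,y\})$ is then constant.

**Lemma 7.** *Given a gadget representing each $h_i$, Step 3 takes $\mathcal O(n^3)$ time.*

*Proof.* A gadget for odd $k$ has an odd number of nodes, so its value is finite only if $|Z|$ is odd. Add a large constant $\Gamma$ to every cost $\alpha(z,x)$ in these gadgets.

Join nodes $z,z'$ from the gadgets of different groups $S_i,S_j$ by an edge of weight
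$$\min_{x\in S_i,\ y\in S_j}\big(\alpha(z,x)+w(x,y)+\alpha(z',y)\big)$$
whenever this is finite. By minimizing first over $x$ and then over $y$, we compute all these weights in $\mathcal O(n^3)$ time.

A minimum weight perfect matching now yields a multiset $N$ of outer edges that minimizes $w(N)$ plus the sum of the gadget values. For sufficiently large $\Gamma$, it has exactly one end in each group with odd $k$, since a completion exists. Thus $N$ is an optimal completion. The graph has $\mathcal O(n)$ nodes, so the matching takes $\mathcal O(n^3)$ time (Lawler 1976). □

## A Cubic-Time Approximation Algorithm

In this section we assume (T1) and (T2). For a group $S$, let $T$ be a minimum spanning tree of $G[S]$, and let $L=w(T)$. Note that $L\le c$. Let $d_T\ge d$ denote the distance in $T$, and let $O$ be the set of odd-degree vertices of $T$.

Define $J(a,b)$ as the minimum weight of a perfect matching on the multiset $O+a+b$. Together with $T$, such a matching has an Euler walk from $a$ to $b$. This gives a sweep of weight at most $L+J(a,b)$. The construction is due to Hoogeveen (1991), and the following bounds use the same kind of arguments as his analysis.

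**Lemma 8.** *For all $a,b\in S$:*

1. $J(a,b)\le L-d_T(a,b)$;
2. $J(a,s^*)+J(a,t^*)\le c$;
3. $2J(a,b)\le c+d(s^*,t^*)$.

*Proof.* For the first bound, remove the path between $a$ and $b$ from $T$. The remaining edges decompose into paths pairing the vertices of odd multiplicity in $O+a+b$. The other elements can be paired with copies of themselves at no cost.

For the second bound, list the multiset $O+a$ along $P^*$ as $o_1,\dots,o_{2j+1}$. The matchings $\{s^*o_1,o_2o_3,\dots\}$ and $\{o_1o_2,\dots,o_{2j+1}t^*\}$ have total weight at most $c$.

For the third bound, close $P^*$ with the edge $t^*s^*$ and shortcut this closed walk to $O+a+b$. The result splits into two perfect matchings. □

We use the scheme
$$p(a,b)=L+J(a,b),\quad q(a,b)=2L-d_T(a,b),\quad W=2L,\quad \rho=\tfrac23L,\quad \pi\equiv\tfrac13L. \tag{3}$$
In Step 2, a group with $A=\{a,b\}$ is declared flexible if $p(a,b)>\frac53L$.

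**Lemma 9.** *The data in (3) form a scheme, and every group has $\Lambda\le\frac{11}6c$.*

*Proof.* We have already verified (S1), and Lemma 8(1) gives $p\le q$. The three pairwise tree distances among three vertices sum to at most $2L$, which proves (S2). For any pairing, the two terms in the minimum in (S3) sum to at most $4L$ by Lemma 8(1). Hence all pairings are cheap.

If $k=1$, Lemma 8(2) gives $\Lambda\le L+\frac12c+\frac13L\le\frac{11}6c$.

If $k\ge3$, then (2) gives $\Lambda=2L+\frac{k-3}3L+\frac{2-k}3L=\frac53L$.

If $k=2$, the penalties cancel. Write $A=\{a,b\}$ and $C=p(a,b)$. If the group is not flexible, then $\Lambda=\frac12(C+2L)\le\frac{11}6L$.

Suppose it is flexible. By (1) and Lemma 8(3),
$$d(a,b)\le 2L-C\qquad\text{and}\qquad d_T(s^*,t^*)\ge 2C-2L-c.$$
Since $C>\frac53L$, we obtain
$$\Lambda=\frac C2+\frac{d(a,b)+4L-d_T(s^*,t^*)}4\le 2L+\frac{c-C}4\le\frac{19}{12}L+\frac c4\le\frac{11}6c.\qquad\square$$

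**Lemma 10.** *With the scheme (3), Algorithm 1 can be implemented in $\mathcal O(n^3)$ time.*

*Proof.* One value of $p$, together with its sweep, takes $\mathcal O(|S|^3)$ time. We will evaluate $p$ only a constant number of times per group. By Lemmas 5 and 7, it remains to give the gadgets. Basic gadgets suffice except in two cases.

*A group with $A=\{a\}$.* Take one node for each element of $O+a$. Use the edge weights $w$, and put $\alpha(z,x)=w(z,x)$. The value at $\{x\}$ is $J(a,x)=h(\{x\})-L$.

*A flexible group.* Here $h(\{x,y\})=K-\frac12d_T(x,y)$, where $K=2L+\frac12d(a,b)$. Root $T$ arbitrarily and create two copies $v^1,v^2$ of each vertex $v$.

- Each copy of the root is a single *out-node*. The two are joined by a *root edge* of weight $h(\emptyset)-K$.
- Every other copy consists of an *in-node* and an *out-node*, joined by an edge of weight $0$.
- If $u$ is the parent of $v$, both out-nodes of $u$ are joined to the in-node of $v^j$ by edges of weight $(-1)^jw(u,v)/2$, for $j=1,2$.
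- We put $\alpha(z,v)=0$ if $z$ is an out-node of $v$. All other costs are infinite.

Consider a solution of finite value for some $Z$. Call a non-root copy *active* if its two nodes are not matched to each other. Call both root copies active if the root edge is unused.

The in-node of an active copy is matched to an active copy of the parent. The out-node of an active copy is either matched to an active copy of a child or assigned to an element of $Z$. Thus the active copies form disjoint downward paths from the root copies to the elements of $Z$.

If the root edge is used, there are no such paths. Then $Z=\emptyset$ and the value is $h(\emptyset)-K$.

Otherwise there are exactly two paths, and $Z=\{x,y\}$. A tree edge used by both paths contributes $0$, because the paths enter different copies of its lower end. A tree edge $uv$ used by exactly one path contributes at least $-w(u,v)/2$, with equality when the first copy is chosen. These edges form the path between $x$ and $y$ in $T$. So the value is $-\frac12d_T(x,y)=h(Z)-K$. □

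Lemmas 6, 9 and 10 give our first result.

**Theorem 11.** *SGPP has an $11/6$-approximation algorithm that runs in $\mathcal O(n^3)$ time.*

## FPT and Poly-Time Approximation Algorithms

Better sweeps allow a smaller ratio. We first construct a scheme from a general function $p$, and then apply it in two ways.

### A Refined Scheme

In this subsection we assume only (T2). Let $p$ be a symmetric function that satisfies (S1) and
$$p(a,b)\le d(a,x)+p(x,y)+d(y,b)\qquad\text{for all }a,b,x,y\in S. \tag{4}$$

For $Q\subseteq S$, consider the minimum weight of a walk in $G[S]$ from $x$ to $y$ that visits $Q$. Let $M(x,y)$ be the maximum of this quantity over all $Q$ with $1\le|Q|\le4$. We can compute $M$ in $\mathcal O(|S|^6)$ time. Since a sweep visits all of $S$, we have $M\le p$.

Let $f,g\in S$ be a pair maximizing $d$, and put $D=d(f,g)$. Let
$$\mu(a)=\min_b p(a,b)\qquad\text{and}\qquad\mu_0=\min_a\mu(a).$$
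We define
$$W=\min_{x,y}\big(p(x,y)+M(x,y)\big),\qquad \rho=\frac{W-\mu_0}2,\qquad \pi(a)=\frac{2W+\mu(a)-3\mu_0}8.$$
Finally, let $q(x,y)=\min\{\varphi(x)+\psi(y),\ \varphi(y)+\psi(x)\}$, where
$$
\begin{aligned}
\varphi(x)&=\tfrac12\min_{y'}\big(p(x,y')+d(x,f)+d(y',g)\big),\\
\psi(y)&=\tfrac12\min_{x'}\big(p(x',y)+d(x',f)+d(y,g)\big).
\end{aligned}
$$
Every group with $k=2$ is declared flexible. By the form of $q$, basic gadgets represent all charges.

**Lemma 12.** *These data form a scheme, and $\pi\ge\rho/2\ge0$.*

*Proof.* The last inequalities follow from $\mu(a)\ge\mu_0$ and $W\ge\mu_0$.

Let $y'$ and $x'$ attain the minima in $\varphi(x)$ and $\psi(y)$. By (4),
$$p(x,y)\le p(x,y')+d(y',g)+d(g,y)\quad\text{and}\quad p(x,y)\le p(x',y)+d(x',f)+d(f,x).$$
Averaging gives $p(x,y)\le\varphi(x)+\psi(y)$. Since $p$ is symmetric, $p\le q$.

Let $x_0,y_0$ attain $W$, and write $p_0=p(x_0,y_0)$. Any three vertices lie on a walk of weight at most $M(x_0,y_0)=W-p_0\le2\rho$. This proves (S2).

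Any four vertices can be ordered as $v_1,\dots,v_4$ so that the consecutive distances $\ell_0,\dots,\ell_4$ in the sequence $x_0,v_1,\dots,v_4,y_0$ sum to at most $M(x_0,y_0)$. By (4),
$$
\begin{aligned}
p(v_1,v_4)+d(v_2,v_3)&\le p_0+\ell_0+\ell_2+\ell_4,\\
p(v_1,v_3)+d(v_2,v_4)&\le p_0+\ell_0+\ell_2+2\ell_3+\ell_4,\\
d(v_1,v_3)+p(v_2,v_4)&\le p_0+\ell_0+2\ell_1+\ell_2+\ell_4.
\end{aligned}
$$
The first bound is at most $W$, and so is the average of the other two. Hence two pairings are cheap, which proves (S3). □

Write $p^*=p(s^*,t^*)$ and $M^*=M(s^*,t^*)$. Note that $W\le p^*+M^*$.

**Lemma 13.** *If $k\ge2$, then $\Lambda\le p^*+\frac34M^*$. If $A=\{a\}$, then*
$$\Lambda\le\bar h+\frac{W+p^*}4-\frac{\mu(a)+3\mu_0}8. \tag{5}$$

*Proof.* Since $\mu(s^*),\mu(t^*)\le p^*$, we have
$$\pi(s^*)+\pi(t^*)\le\tfrac14(2W+p^*-3\mu_0). \tag{6}$$
Subtracting $\pi(a)$ gives (5).

If $k\ge3$, then (2), (6) and $\pi\ge\rho/2$ give
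$$\Lambda\le W-\tfrac32\rho+\tfrac14(2W+p^*-3\mu_0)=\tfrac34W+\tfrac14p^*\le p^*+\tfrac34M^*.$$

Now let $A=\{a,b\}$ and $C=p(a,b)$. Take $Q=\{f,g\}$ in the definition of $M^*$. After exchanging $s^*$ and $t^*$ if necessary, we have $d(s^*,f)+D+d(g,t^*)\le M^*$. Therefore
$$q(s^*,t^*)\le\varphi(s^*)+\psi(t^*)\le p^*+M^*-D.$$
By (4), $C-D\le\min\{\mu(a),\mu(b)\}$. Together with (1), this gives
$$\bar h=\frac{\big(C+d(a,b)\big)+W+C+q(s^*,t^*)}4\le\frac W2+\frac{\mu(a)+\mu(b)}8+\frac{p^*+M^*}4.$$
By (6), the penalties contribute at most $\frac14p^*-\frac18(\mu(a)+\mu(b))$ to the load. Hence
$$\Lambda\le\tfrac12W+\tfrac12p^*+\tfrac14M^*\le p^*+\tfrac34M^*.\qquad\square$$

### Parameterized by the Group Size

**Theorem 14.** *SGPP has a $7/4$-approximation algorithm that runs in $\mathcal O(2^tt^2n+n^3)$ time. This holds for all symmetric non-negative weights satisfying (T2), even if (T1) fails.*

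*Proof.* Let $p(a,b)$ be the minimum weight of a sweep from $a$ to $b$. It satisfies (4), and $M^*\le p^*\le c$. The dynamic program of Bellman (1962) and Held and Karp (1962) finds optimal Hamiltonian paths for all pairs of ends in $\mathcal O(2^{|S|}|S|^3)$ time. The function $p$ and the refined scheme can be computed within the same bound. Lemmas 5 and 7 then give the running time.

If $k\ge2$, Lemma 13 gives $\Lambda\le\frac74c$.

Let $A=\{a\}$, and choose $b$ with $p(a,b)=\mu(a)$. By (4),
$$2\bar h\le2\mu(a)+d(b,s^*)+d(b,t^*)\quad\text{and}\quad 2\bar h\le2p^*+d(a,s^*)+d(a,t^*).$$
Both $a$ and $b$ lie on $P^*$, so
$$\bar h\le\min\{\mu(a),c\}+\tfrac12c\le\tfrac18\mu(a)+\tfrac{11}8c.$$
Moreover, $M\le p$ implies $W\le2\mu_0$. Now (5) gives
$$\Lambda\le\tfrac{11}8c+\tfrac14p^*+\tfrac18\mu_0\le\tfrac74c.$$
The theorem follows from Lemma 6. □

### Groups of Arbitrary Size

We again assume (T1) and (T2). We need approximate sweeps whose error is confined, up to an $\varepsilon$-fraction, to the part of the optimum exceeding $M$. We obtain them by guessing the edges in distance cuts. This method goes back to Blum et al. (2007) and was developed by Traub and Vygen (2018) and by Traub, Vygen, and Zenklusen (2022). Here it is applied to five chains of cuts at once.

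An *interface* of a vertex set $U$ is a triple $\Phi=(I,X,\mathcal C)$, where $X\subseteq I\subseteq U$, $I\neq\emptyset$, $|X|$ is even, and $\mathcal C$ is a partition of $I$. A *$\Phi$-tour* is a multiset $F$ of edges of $G[U]$ such that:

- its set of odd-degree vertices is $X$;
- every component of $(U,F)$ meets $I$;
- every class of $\mathcal C$ lies in one component of $(U,F)$.

The following is Theorem 25 in the arXiv version of the cited paper, applied with Christofides' algorithm.

**Lemma 15** (Traub, Vygen, and Zenklusen 2022). *For every fixed $\beta>3/2$ and every fixed bound on $|I|$, a $\Phi$-tour of weight at most $\beta$ times the minimum can be found in polynomial time.*

**Lemma 16.** *Assume (T1) and fix $\varepsilon\in(0,1]$. Let $x,y\in S$ be distinct, and let $P$ be a minimum weight Hamiltonian path from $x$ to $y$ in $G[S]$. In polynomial time we can find a sweep from $x$ to $y$ of weight at most*
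$$\tfrac32(1+\varepsilon)w(P)-\tfrac12M(x,y).$$

*Proof.* Put $\beta=(3+\varepsilon)/2$ and $\kappa=\lceil5/\varepsilon\rceil$. Let $v_0=x$ and $v_5=y$. We run the following procedure for all $v_1,\dots,v_4\in S$ and keep the best result.

*The dynamic program.* For $0\le j\le4$ and $r\in\mathbb R$, define the ball $K_j(r)=\{v\in S:w(v_j,v)\le r\}$. A *box* is a non-empty set of the form
$$\bigcap_{j=0}^4\big(K_j(r'_j)\setminus K_j(r_j)\big).$$
There are $\mathcal O(|S|^{10})$ boxes, which we process by increasing size. For each box $U$ and each interface $\Phi$ of $U$ with $|I|\le10\kappa+2$, let $F(U,\Phi)$ be the lightest $\Phi$-tour among the following:

1. the tour given by Lemma 15;
2. all unions $F(U_1,\Phi_1)+F(U_2,\Phi_2)+Y$ that are $\Phi$-tours, where the boxes $U_1,U_2$ partition $U$ and $Y$ consists of at most $\kappa$ edges between them.

This takes polynomial time. The entry for $U=S$ with $I=X=\{x,y\}$ and $\mathcal C=\{I\}$ has an Euler walk from $x$ to $y$ that visits $S$. We return the resulting sweep.

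*The guarantee of the program.* Call a ball *light* if at most $\kappa$ edges of $P$ have exactly one end in it. Let $Y^*$ be the set of edges of $P$ with exactly one end in some light ball. Call a box *good* if it can be written using light balls only. The box $S$ is good, because $\emptyset$ and $S$ are light.

For a good box $U$, let $P[U]$ be the set of edges of $P$ inside $U$. Let $I_U$ consist of $\{x,y\}\cap U$ and the ends in $U$ of the edges of $P$ leaving $U$. Then $|I_U|\le10\kappa+2$. Let $\Phi_U$ be the interface on $I_U$ given by the degree parities and the components of $P[U]$. Thus $P[U]$ is a $\Phi_U$-tour. We prove by induction on $|U|$ that
$$w(F(U,\Phi_U))\le\beta\, w(P[U])-(\beta-1)\,w(P[U]\cap Y^*). \tag{7}$$

If $P[U]\cap Y^*=\emptyset$, the first option proves (7). Otherwise a light ball splits $U$ into two good boxes $U_1,U_2$. The set $Y$ of edges of $P$ between them satisfies $Y\subseteq Y^*$ and $|Y|\le\kappa$. Put
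$$F=F(U_1,\Phi_{U_1})+F(U_2,\Phi_{U_2})+Y.$$

The multiset $F$ has the same degree parities as $P[U]$. The set $I'=I_{U_1}\cup I_{U_2}$ contains $I_U$ and all ends of $Y$. Hence any two vertices of $I'$ that are connected in $P[U]$ are also connected in $F$. Moreover, every vertex of $U$ is connected in $F$ to $I'$, and therefore to $I_U$. So $F$ is a $\Phi_U$-tour considered by the second option. Adding (7) for $U_1$ and $U_2$ and the weight $w(Y)$ proves (7) for $U$.

*The weight of $Y^*$.* Consider the run in which $v_1,\dots,v_4$ list a set attaining $M(x,y)$ in its order along $P$, with repetitions if necessary. Then $\sum_{j=0}^4w(v_j,v_{j+1})\ge M(x,y)$.

Fix $j$. An edge $uv$ has exactly one end in $K_j(r)$ for $r$ in an interval of length at most $w(u,v)$. Therefore the radii for which $K_j(r)$ is not light have total measure at most $w(P)/\kappa$.

The subpath $P_j$ of $P$ from $v_j$ to $v_{j+1}$ leaves $K_j(r)$ for every $r\in[0,w(v_j,v_{j+1}))$. Integrating over the light radii gives
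$$w(P_j\cap Y^*)\ge w(v_j,v_{j+1})-w(P)/\kappa.$$
The five subpaths are edge-disjoint, so $w(Y^*)\ge M(x,y)-\varepsilon w(P)$.

Since $\frac12\le\beta-1\le1$, inequality (7) for $U=S$ bounds the weight of the output by $(\beta+\varepsilon)w(P)-\frac12M(x,y)$. This is the claimed bound. □

**Theorem 17.** *For every fixed $\varepsilon>0$, SGPP has a polynomial-time $(7/4+\varepsilon)$-approximation algorithm.*

*Proof.* We may assume $\varepsilon\le1$. For each unordered pair $x,y\in S$, let $p'(x,y)$ be the minimum of $L+J(x,y)$ and, if $x\ne y$, the weight of the sweep from Lemma 16. Define
$$p(a,b)=\min_{x,y\in S}\big(d(a,x)+p'(x,y)+d(y,b)\big).$$
This function is symmetric and satisfies (S1) and (4). We run Algorithm 1 with its refined scheme, which takes polynomial time. By Lemma 16,
$$2p^*+M^*\le3(1+\varepsilon)c. \tag{8}$$
If $s^*=t^*$, the group is a single vertex and (8) is trivial.

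If $k\ge2$, then Lemma 13, $M^*\le p^*$ and (8) give
$$\Lambda\le p^*+\tfrac34M^*\le\tfrac7{12}(2p^*+M^*)\le\tfrac74(1+\varepsilon)c.$$

If $A=\{a\}$, then $p\le L+J$ and Lemma 8(2) give $\bar h\le L+\frac12c$. Every sweep contains a spanning tree, so $\mu(a)\ge\mu_0\ge L$. By (5) and (8),
$$\Lambda\le\tfrac12L+\tfrac12c+\tfrac14(2p^*+M^*)\le\tfrac74(1+\varepsilon)c.$$

Lemma 6 yields the ratio $\frac74(1+\varepsilon)$. Replacing $\varepsilon$ by $4\varepsilon/7$ completes the proof. □

## Conclusion

Choosing the ends of the groups after the tree and the matching lowers the cubic-time ratio for SGPP from $13/6$ to $11/6$. With better paths inside the groups, the same framework gives $7/4$ in FPT time and $7/4+\varepsilon$ in polynomial time. The last algorithm has a very large exponent, and we have not tested any of the algorithms experimentally.

Our bounds do not reach the ratio $3/2$ known for metric TSP. By Lemma 6, all loss beyond $3/2$ is charged to the paths inside the groups. We leave open whether this loss can be removed for partial metrics, and whether the ratio $7/4$ can be attained in cubic time.

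## References

Arkin, E. M.; Hassin, R.; and Klein, L. 1997. Restricted delivery problems on a network. *Networks*, 29(4): 205–216.

Bao, X.; and Liu, Z. 2012. An improved approximation algorithm for the clustered traveling salesman problem. *Inf. Process. Lett.*, 112(23): 908–910.

Bao, X.; Liu, Z.; Yu, W.; and Li, G. 2017. A note on approximation algorithms of the clustered traveling salesman problem. *Inf. Process. Lett.*, 127: 54–57.

Bellman, R. 1962. Dynamic programming treatment of the travelling salesman problem. *J. ACM*, 9(1): 61–63.

Blum, A.; Chawla, S.; Karger, D. R.; Lane, T.; Meyerson, A.; and Minkoff, M. 2007. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. Comput.*, 37(2): 653–670.

Chisman, J. A. 1975. The clustered traveling salesman problem. *Comput. Oper. Res.*, 2(2): 115–119.

Christofides, N. 1976. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical report, Carnegie-Mellon University.

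Fleischner, H. 1990. *Eulerian Graphs and Related Topics*, Part 1, Vol. 1. North-Holland.

Guttmann-Beck, N.; Hassin, R.; Khuller, S.; and Raghavachari, B. 2000. Approximation algorithms with bounded performance guarantees for the clustered traveling salesman problem. *Algorithmica*, 28(4): 422–437.

Held, M.; and Karp, R. M. 1962. A dynamic programming approach to sequencing problems. *J. SIAM*, 10(1): 196–210.

Hoogeveen, J. A. 1991. Analysis of Christofides' heuristic: Some paths are more difficult than cycles. *Oper. Res. Lett.*, 10(5): 291–295.

Karlin, A. R.; Klein, N.; and Oveis Gharan, S. 2021. A (slightly) improved approximation algorithm for metric TSP. In *STOC 2021*, 32–45.

Kawasaki, M.; and Takazawa, K. 2020. Improving approximation ratios for the clustered traveling salesman problem. *J. Oper. Res. Soc. Japan*, 63(2): 60–70.

Lawler, E. L. 1976. *Combinatorial Optimization: Networks and Matroids*. Holt, Rinehart and Winston.

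Serdyukov, A. I. 1978. On some extremal walks in graphs (in Russian). *Upravlyaemye Sistemy*, 17: 76–79.

Sumita, H.; Yonebayashi, Y.; Kakimura, N.; and Kawarabayashi, K. 2017. An improved approximation algorithm for the subpath planning problem and its generalization. In *IJCAI 2017*, 4412–4418.

Traub, V.; and Vygen, J. 2018. Beating the integrality ratio for s-t-tours in graphs. In *FOCS 2018*. arXiv:1804.03112.

Traub, V.; Vygen, J.; and Zenklusen, R. 2022. Reducing Path TSP to TSP. *SIAM J. Comput.*, 51(3). arXiv:1907.10376.

Zhao, J.; Xiao, M.; Peng, J.; and Xiong, Z. 2025. Improved approximation algorithms for clustered TSP and subgroup planning. In *AAAI 2025*. doi:10.1609/aaai.v39i25.34877.
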